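# Passive linear systems with one extra equation: lower bounds for passivity tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-port described by $n$ linear differential equations is passive exactly when its polynomial matrices form a positive-real pair, a condition that involves one complex frequency. We show that no comparable test exists when one more equation is allowed, even for controllable two-ports. For an explicit family of order $d$, every description of passivity by polynomial inequalities in the coefficients has degree at least $d2^d$. A test of polynomial degree with one block of quantifiers needs $\Omega(d/\log d)$ quantified variables. If the Shub–Smale $\tau$-conjecture holds, an exact test by rational operations and comparisons needs exponentially many steps. We also construct a passive system of partial differential equations that has no local non-negative quadratic storage function, even when hidden variables are allowed.

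*Keywords:* Passive system; Positive-real pair; Behavior; Spectral factorization; Storage function; Lower bound.

## 1 Introduction

A passive system can deliver only a bounded amount of energy once its past has been fixed. For linear systems, this property can often be recognized from the coefficients by a short algebraic calculation. Hughes (2017) proved that the system
$$P(\partial_t)\mathbf i=Q(\partial_t)\mathbf v \tag{1.1}$$
is passive if and only if $(P,Q)$ is a *positive-real pair*, and extended the positive-real lemma accordingly. His theorems need neither controllability nor observability. They do require $P$ and $Q$ to be square, so that there is one equation for each port. His definition of passivity makes no use of this restriction, and we ask whether the test can do without it.

For controllable systems this leads to an old question: when does a system with a general quadratic supply rate have a *non-negative* storage function? Equivalently, when does the associated Riccati inequality have a sign-definite solution? Willems (1971) proposed an inequality in one complex frequency, and Willems (1974) showed that it is not sufficient. It is sufficient under an inertia condition of the kind that square systems satisfy (Moylan, 1975; Willems and Trentelman, 1998). Trentelman (1999) listed the general case as an open problem. The Pick matrix criteria of Willems and Trentelman (1998) and Trentelman and Rapisarda (2001) give an answer that uses all the spectral zeros at once. These results do not say whether a simpler criterion exists.

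We prove three results, each for a two-port with three equations.

1. For an explicit controllable family of order $d$, the boundary of passivity has an irreducible algebraic component of degree exactly $d2^d$. An algebraic test of polynomial degree, with one block of quantifiers, therefore needs $\Omega(d/\log d)$ frequencies or other auxiliary variables. On the other hand, $d+1$ variables suffice (Theorem 7).
2. A short exact arithmetic test would produce an easily computed polynomial with $2^d$ integer roots. Under the $\tau$-conjecture, this excludes any efficient procedure of Routh or Sturm type (Theorem 9).
3. A distributed version of the second order system is passive, but has no local non-negative quadratic storage function in any constant-coefficient representation (Theorem 11).

The first and third results are unconditional. In all three, passivity depends on one particular spectral factor, which rational expressions in the coefficients cannot distinguish from the other spectral factors.

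Section 2 recalls the positive-real pair test and measures its size. Section 3 introduces the systems with an extra equation, and Section 4 states the theorems. Section 5 contains preliminary lemmas, and Section 6 the proofs. Standard facts are collected as notes A1–A6 in the appendix.

We write $\partial_t$ for the time derivative, $j=\sqrt{-1}$, and $G^\star(\xi)=G(-\xi)^T$. The open right half-plane is $\mathbb C_+$. The Sobolev space $H^d$ consists of the functions whose derivatives up to order $d$ are square integrable. Trajectories of (1.1) are locally square integrable weak solutions, as in Hughes and Branford (2021). For a symmetric polynomial $\Phi(\zeta,\eta)=\sum\Phi_{kl}\zeta^k\eta^l$, we put $Q_\Phi(w)=\sum\Phi_{kl}w^{(k)}w^{(l)}$. We identify $\Phi$ with its coefficient matrix, indexed from zero.

## 2 The positive-real pair test

The following two definitions are due to Hughes (2017). We apply the first to matrices $P,Q\in\mathbb R^{m\times n}[\xi]$ with $m$ arbitrary.

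**Definition 1.** The system (1.1) is *passive* if each trajectory and each $t_0$ admit a constant $K$ with the following property. Every trajectory $(\hat{\mathbf i},\hat{\mathbf v})$ that coincides with the given one before $t_0$ satisfies $-\int_{t_0}^{t_1}\hat{\mathbf i}^T\hat{\mathbf v}\,dt<K$ for all $t_1\ge t_0$.

**Definition 2.** Matrices $P,Q\in\mathbb R^{n\times n}[\xi]$ form a *positive-real pair* if:

1. $P(\lambda)Q(\bar\lambda)^T+Q(\lambda)P(\bar\lambda)^T\ge0$ whenever $\Re\lambda\ge0$;
2. $[P\ \ {-Q}](\lambda)$ has rank $n$ whenever $\Re\lambda\ge0$;
3. for $\mathbf p\in\mathbb R^n[\xi]$ and $\lambda\in\mathbb C$, the equations $\mathbf p^T(PQ^\star+QP^\star)=0$ and $\mathbf p(\lambda)^T[P\ \ {-Q}](\lambda)=0$ imply $\mathbf p(\lambda)=0$.

To prove a lower bound, we need a class of criteria that contains this one and its plausible replacements.

**Definition 3.** Consider systems indexed by a coefficient vector $\mathbf a\in\mathbb R^N$. A *test with $k$ auxiliary variables and degree $\delta$* is a formula
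$$\forall\mathbf s\in\mathbb R^k\ \ \Theta(\mathbf a,\mathbf s)\qquad\text{or}\qquad\exists\mathbf s\in\mathbb R^k\ \ \Theta(\mathbf a,\mathbf s)$$
that, for every $\mathbf a\in\mathbb Q^N$, holds exactly when the system is passive. Here $\Theta$ is a Boolean combination of sign conditions on finitely many real polynomials of total degree at most $\delta$.

A *computation tree* is a finite tree whose leaves give the answer. Each other node either branches on the sign of a number already obtained, or applies one of $+,-,\times,\div$ to the inputs, the constant $1$, or earlier results.

The number of polynomials in a test is unrestricted. A complex frequency counts as two auxiliary variables. Rank and definiteness conditions are allowed, including those on matrices built from values and derivatives of $P$ and $Q$.

**Lemma 4.** *For $P,Q\in\mathbb R^{n\times n}[\xi]$ of degree at most $d$, Definition 2 can be written as a test with two auxiliary variables and degree polynomial in $n$ and $d$. It can be decided by a computation tree of polynomial depth.*

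**Proof.** Put $\lambda=s_1+js_2$. Definiteness of a Hermitian matrix is determined by the signs of the coefficients of its characteristic polynomial. The rank of a matrix $A$ is determined in the same way from $A\bar A^T$. This deals with conditions 1 and 2.

Let the rows of $V$ be a minimal polynomial basis of the left kernel of $PQ^\star+QP^\star$. Their degrees are at most $2nd$ (Forney, 1975). Given condition 2, condition 3 says that $V(\lambda)[P\ \ {-Q}](\lambda)$ always has full row rank (Hughes, 2017, Section 5). We may therefore let $\mathbf p$ range over the complex vectors of degree at most $2nd$. Condition 3 then says that appending the equations $\mathbf p(\lambda)=0$ to a linear system of polynomial size does not increase its rank.

We obtain polynomially many polynomials of polynomial degree. Their coefficients with respect to $s_1,s_2$ can be computed by interpolation and linear algebra. Note A1 gives the computation tree. ∎

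## 3 Passivity with one extra equation

Our systems have the form
$$\mathbf i=M(\partial_t)w,\qquad \mathbf v=N(\partial_t)w,\qquad w\in H^d_{\rm loc}(\mathbb R), \tag{3.1}$$
where $M,N\in\mathbb R^2[\xi]$ have degree at most $d$, and $w$ can be recovered from $(\mathbf i,\mathbf v)$ by a differential operator. Such systems are controllable. We have $\mathbf i^T\mathbf v=Q_\Phi(w)$, with
$$\Phi(\zeta,\eta)=\tfrac12\big(M(\zeta)^TN(\eta)+N(\zeta)^TM(\eta)\big).$$
We put $\Pi(\xi)=\Phi(-\xi,\xi)$. The next lemma is a form of a standard result on half-line positivity (Willems and Trentelman, 1998).

**Lemma 5.** *The system (3.1) is passive if and only if*
$$\int_{-\infty}^0Q_\Phi(w)\,dt\ge0\quad\text{for all }w\in H^d(-\infty,0). \tag{3.2}$$
*Suppose that $\Pi=F^\star F$ with $F\in\mathbb R[\xi]$, and define the $d\times d$ matrix $X$ by*
$$(\zeta+\eta)X(\zeta,\eta)=\Phi(\zeta,\eta)-F(\zeta)F(\eta). \tag{3.3}$$
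*Then $X\ge0$ implies passivity. The converse holds if $F$ has degree $d$ and all its roots lie in $\mathbb C_+$.*

**Proof.** Apply Definition 1 to the zero trajectory and scale the continuation. This gives (3.2) for functions whose support is bounded to the left, and these are dense.

Conversely, assume (3.2). Let $\chi$ be smooth, equal to zero before $t_0-2$ and equal to one after $t_0-1$. If $\hat w=w$ before $t_0$, then (3.2), applied to a translate of $\chi\hat w$, gives
$$-\int_{t_0}^{t_1}Q_\Phi(\hat w)\,dt\le\int_{-\infty}^{t_0}Q_\Phi(\chi w)\,dt.$$
So the system is passive.

With $\mathbf x=(w,\dots,w^{(d-1)})^T$, equation (3.3) and note A2 give
$$\int_{-\infty}^0Q_\Phi(w)\,dt=\mathbf x(0)^TX\mathbf x(0)+\int_{-\infty}^0\big(F(\partial_t)w\big)^2dt.$$
Thus $X\ge0$ implies (3.2). If $F$ has $d$ roots in $\mathbb C_+$, then every value of $\mathbf x(0)$ is attained by a solution of $F(\partial_t)w=0$ in $H^d(-\infty,0)$. This proves the converse. ∎

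For $d\ge1$ and $\mathbf a=(a_0,\dots,a_{2d})$, let $\mathcal B_{\mathbf a}$ be the two-port
$$i_1=\partial_t^d\,i_2,\qquad v_1=\sum_{k=1}^d a_{d+k}\,\partial_t^k\,i_2,\qquad v_2=\sum_{k=0}^d a_k\,\partial_t^k\,i_2. \tag{3.4}$$
It has three equations, and it takes the form (3.1) with $w=i_2$.

**Example 6.** Let $d=2$, $c\in\mathbb R$, $\alpha=\sqrt{1+c^2}$, and
$$\mathbf a=(1+c^2,\ 4c,\ 2c^2-2,\ -4c,\ 1+c^2).$$
The supplied power is
$$s_c(w)=\alpha^2(w''+w)^2-4ww''+4cw'(w-w'').$$
Using $(\alpha-c)(\alpha+c)=1$, we obtain
$$s_c(w)=\partial_tE_c(w)+(\alpha w''-2w'+\alpha w)^2,\qquad E_c(w)=2(\alpha-c)\big(w'-(\alpha+c)w\big)^2. \tag{3.5}$$
Since $E_c\ge0$, the system is passive. Its coefficients are polynomials in $c$, but its storage function $E_c$ involves $\sqrt{1+c^2}$.

## 4 The lower bound theorems

**Theorem 7.** *For the family (3.4), the following hold.*

1. *There is an irreducible homogeneous polynomial $R_d(\mathbf a)$ of degree $d2^d$ such that every test with no auxiliary variables contains a non-zero multiple of $R_d$.*
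2. *Every test with $k\ge1$ auxiliary variables and degree $\delta\ge2$ satisfies $k\log\delta\ge\gamma d$, where $\gamma>0$ is an absolute constant.*
3. *There is a test with $d+1$ auxiliary variables and degree $2d$.*

For tests of polynomial degree, the least number of auxiliary variables thus lies between a constant multiple of $d/\log d$ and $d+1$. By Lemma 4, two suffice for square systems.

**Remark 8.** The proof of part 3 shows that $\mathcal B_{\mathbf a}$ is passive exactly when a chain of $d$ integrators has a non-negative quadratic storage function for the supply rate $Q_\Phi$. Theorem 7 therefore applies to the question of Willems (1971, 1974). The one-frequency criterion cannot be repaired by any test of polynomial degree that uses a bounded number of frequencies. The number of frequencies in the Pick matrix criterion is optimal up to a logarithmic factor.

The polynomial $R_d$ is a product over $2^d$ choices of signs. Products of this kind appear in the sum-of-roots method of Anai et al. (2009), and in the equation of the $k$-ellipse (Nie et al., 2008). The issue here is to prove that no factor can be omitted.

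For $g\in\mathbb Z[\xi]$, let $\tau(g)$ be the least number of additions, subtractions and multiplications that produce $g$ from $1$ and $\xi$. The *$\tau$-conjecture* of Shub and Smale (1995) asserts that a non-zero $g$ has at most $(1+\tau(g))^C$ integer roots, for an absolute constant $C$.

**Theorem 9.** *Suppose that a computation tree of depth $T$ decides passivity for all controllable systems (1.1) with $P,Q\in\mathbb Q^{3\times2}[\xi]$ of degree at most $d$. Then there is a non-zero $g\in\mathbb Z[\xi]$ with at least $2^d$ distinct integer roots and*
$$\tau(g)\le O(dT)+d^{O(1)}.$$
*In particular, the $\tau$-conjecture implies $T\ge2^{\Omega(d)}$.*

**Remark 10.** Theorem 9 concerns exact procedures whose number of operations is bounded in terms of the order alone, like those of Routh and Sturm. It does not exclude numerical tests with a tolerance, or operation counts that depend on the bit length of the data. Adding independent resistors extends both lower bounds to $n$ ports and $n+1$ equations, for each $n\ge2$. Two ports are needed, since a controllable one-port with two independent equations has only the zero trajectory.

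Our last theorem concerns the other conclusion of Hughes (2017), that passivity gives a non-negative quadratic storage function. For controllable constant-coefficient partial differential equations, Pillai and Willems (2002) proved that non-negativity of the total supply implies a local dissipation inequality. Their storage function may involve hidden variables, and it need not be non-negative. One may ask whether passivity in time restores non-negativity; see Willems (2007) for this circle of questions. It does not.

Replace $c$ in Example 6 by $-\partial_x^2$. This gives
$$\begin{aligned}
i_1&=\partial_t^2w, & v_1&=(1+\partial_x^4)\partial_t^2w+4\partial_x^2\partial_tw,\\
i_2&=w, & v_2&=(1+\partial_x^4)w-4\partial_x^2\partial_tw+2(\partial_x^4-1)\partial_t^2w.
\end{aligned} \tag{4.1}$$

**Theorem 11.** *The system (4.1) has the following properties.*

1. *Consider smooth $w$ whose support in $x$ is bounded on each bounded time interval. With the supplied power $\int_{\mathbb R}\mathbf i^T\mathbf v\,dx$, the system is passive in the sense of Definition 1. Also, $\int_{-\infty}^0\int_{\mathbb R}\mathbf i^T\mathbf v\,dx\,dt\ge0$ whenever $w$ has compact support.*
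2. *Let $\mathcal D$ be the set of smooth solutions $(w,\boldsymbol\ell)$ of any constant-coefficient system*
$$A(\partial_t,\partial_x)w+B(\partial_t,\partial_x)\boldsymbol\ell=0$$
*that has a solution $\boldsymbol\ell$ for every compactly supported smooth $w$. There are no constant-coefficient quadratic forms $S$ and $J$, in finitely many derivatives of $(w,\boldsymbol\ell)$, such that*
$$S\ge0\quad\text{and}\quad\partial_tS+\partial_xJ\le\mathbf i^T\mathbf v \tag{4.2}$$
*hold pointwise for every compactly supported element of $\mathcal D$.*

## 5 Spectral factors and the boundary of passivity

We first choose coordinates for the family (3.4). Its supply rate is $\Phi=\sum_k a_k\phi_k$, where
$$\phi_k=\tfrac12(\zeta^k+\eta^k)\quad(k\le d),\qquad \phi_k=\tfrac12(\zeta^d\eta^{k-d}+\zeta^{k-d}\eta^d)\quad(k>d).$$
The coefficients with even index determine, and are determined by,
$$\Pi(\xi)=\sum_{2l\le d}a_{2l}\xi^{2l}+(-1)^d\sum_{2l>d}a_{2l}\xi^{2l}.$$
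We write $\Phi_\Pi=\sum_l a_{2l}\phi_{2l}$.

For $0\le l<d$, put $h_l=a_{2l+1}/2$ if $2l+1\le d$, and $h_l=(-1)^{d+1}a_{2l+1}/2$ otherwise. Division by $\zeta+\eta$ gives
$$\sum_l a_{2l+1}\phi_{2l+1}=(\zeta+\eta)H(\mathbf h),\qquad
H(\mathbf h)_{kl}=\begin{cases}(-1)^kh_{(k+l)/2},&k+l\text{ even},\\0,&k+l\text{ odd},\end{cases}$$
where $0\le k,l<d$. Thus $(\Pi,\mathbf h)$ are linear coordinates for $\mathbf a$.

For a finite set $\Omega=-\Omega\subset\mathbb R$, put $h^\Omega_l=\sum_{\omega\in\Omega}(-\omega^2)^l$. If $\mathbf z$ is the coefficient vector of a real polynomial $z$ of degree less than $d$, then
$$\mathbf z^TH(\mathbf h^\Omega)\mathbf z=\sum_{\omega\in\Omega}|z(j\omega)|^2. \tag{5.1}$$

Now let $F=\sum_{k=0}^df_k\xi^k$ have complex coefficients. The operation $F\mapsto F^\star$ involves no conjugation. Define $Y$ and $D$ by
$$(\zeta+\eta)Y(F)=\Phi_{F^\star F}-F(\zeta)F(\eta),\qquad D(F,\mathbf h)=\det\big(Y(F)+H(\mathbf h)\big). \tag{5.2}$$
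The entries of $Y(F)$ are quadratic forms in the $f_k$. The matrix $X$ of Lemma 5 is $Y(F)+H(\mathbf h)$.

**Lemma 12.**

1. *For every $F$, the polynomial $D(F,\cdot)$ has degree $d$ and leading homogeneous part $\det H$.*
2. *It is irreducible over $\mathbb C$ for all $F$ in a non-empty Zariski open set $\mathcal U$. Also, $D$ is irreducible in $\mathbb C[f_0,\dots,f_d,\mathbf h]$.*
3. *The polynomial $D(F,\cdot)$ determines $f_df_{d-1}$.*

**Proof.** Listing the even indices first puts $H$ in the form $\operatorname{diag}(H_0,-H_1)$, where
$$H_0=(h_{k+l})_{0\le k,l<\lceil d/2\rceil},\qquad H_1=(h_{k+l+1})_{0\le k,l<\lfloor d/2\rfloor}.$$
So $\det H$ is a non-zero form of degree $d$. This proves part 1. Here and below, empty determinants equal one.

By note A4, the first assertion of part 2 needs to be checked for just one $F$. It is clear when $d=1$. For $d\ge2$, take $F=\xi$. Then $\Phi_{F^\star F}=-\frac12(\zeta^2+\eta^2)$, so $Y(F)=-\frac12(\zeta+\eta)$. Let a prime denote deletion of the first row and column. We obtain
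$$D(\xi,\mathbf h)=\det H_0\,\det(-H_1)-\tfrac14\det H_0'\,\det(-H_1').$$
This has degree one in $h_0$. If it were reducible, it would have an irreducible factor free of $h_0$. That factor would divide the coefficient of $h_0$, which is $\pm\det H_0'\det H_1$. By note A3, it would be $\det H_0'$ or $\det H_1$, up to a constant.

In the first case, $\det H_0'$ would divide $\det H_0\det H_1$. But these two irreducible factors involve $h_0$ and $h_1$ respectively, and $\det H_0'$ involves neither. In the second case, $\det H_1$ would divide $\det H_0'\det H_1'$, which does not involve $h_1$. Both cases are impossible.

Next suppose that $D=AB$. The leading homogeneous parts of $A$ and $B$ with respect to $\mathbf h$ have product $\det H$, so they do not depend on $F$. Specializing to $F\in\mathcal U$ shows that one factor has degree zero in $\mathbf h$. That factor equals its leading part, and is therefore constant. This proves part 2.

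For part 3, take $\Omega=-\Omega$ with $d-1$ elements. By (5.1), $H(\mathbf h^\Omega)$ has rank $d-1$. Its kernel is spanned by the coefficient vector $\mathbf z$ of $\prod_{\omega\in\Omega}(\xi-j\omega)$, and its adjugate is a positive multiple of $\mathbf z\mathbf z^T$. Hence the coefficient of $u^{d-1}$ in $D(F,u\mathbf h^\Omega)$ determines $\mathbf z^TY(F)\mathbf z$.

Replace $\Omega$ by $\epsilon\Omega$ and let $\epsilon\to0$. Then $\mathbf z$ tends to the last coordinate vector, so $Y(F)_{d-1,d-1}$ is determined. Comparing coefficients of $\zeta^d\eta^{d-1}$ in (5.2) shows that this entry is $-f_df_{d-1}$. ∎

**Lemma 13.** *There is an irreducible real homogeneous polynomial $R_d(\Pi,\mathbf h)$ of degree $d2^d$ with the following property. If $G(\Pi,\mathbf h)$ is a polynomial and $D(F,\mathbf h)$ divides $G(F^\star F,\mathbf h)$, then $R_d$ divides $G$.*

**Proof.** For $(\rho,\boldsymbol\lambda)\in\mathbb C^{d+1}$ and $\sigma\in\{\pm1\}^d$, put
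$$F_\sigma=\rho\prod_{k=1}^d(\sigma_k\lambda_k-\xi).$$
Each of these satisfies $F_\sigma^\star F_\sigma=\Pi$, where $\Pi=\rho^2\prod_k(\lambda_k^2-\xi^2)$.

We first show that any non-zero complex polynomial $G$ as in the statement has degree at least $d2^d$. The maps $(\rho,\boldsymbol\lambda)\mapsto F_\sigma$ and $(\rho,\boldsymbol\lambda)\mapsto\Pi$ have dense images. We can therefore choose $(\rho,\boldsymbol\lambda)$ so that:

- every $F_\sigma$ belongs to $\mathcal U$;
- $G(\Pi,\cdot)$ is not the zero polynomial;
- the $2^d$ numbers $\rho^2\sum_k\sigma_k\lambda_k$ are distinct.

These numbers are the values of $-f_df_{d-1}$ for the $F_\sigma$. By Lemma 12, the polynomials $D(F_\sigma,\cdot)$ are irreducible, distinct, and of degree $d$. They have the same leading part, so no two are proportional. All of them divide $G(\Pi,\cdot)$, which gives the degree bound.

Now define
$$R_d=\prod_{\sigma\in\{\pm1\}^d}D(F_\sigma,\mathbf h).$$
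This product is even in $\rho$, and is invariant under permutations and sign changes of the $\lambda_k$. It is therefore a polynomial in $(\Pi,\mathbf h)$ with rational coefficients, divided by a power of the leading coefficient $\pi_{2d}$ of $\Pi$. By note A5 it is bounded on bounded sets, so the denominator cancels. Multiplying $\rho$ by $u$ and $\mathbf h$ by $u^2$ shows that $R_d$ is homogeneous of degree $d2^d$.

The polynomial $f_dR_d(F^\star F,\mathbf h)$ vanishes wherever $D$ does. Since $D$ is irreducible, it divides $G_0(F^\star F,\mathbf h)$ for some irreducible factor $G_0$ of $R_d$. The degree bound applied to $G_0$ shows that $R_d$ is irreducible.

Finally, let $G$ be as in the statement. At a zero of $R_d$ with $\pi_{2d}\ne0$, some $D(F_\sigma,\mathbf h)$ vanishes, and hence so does $G$. Thus $R_d$ divides $\pi_{2d}G$. Being irreducible of degree at least two, it divides $G$. ∎

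For Theorem 9 we use a second family, whose threshold has a closed form. Put $m=(\xi+1)^d$. Given $b_1,\dots,b_d>1$, note A6 gives a unique real polynomial $r$ of degree at most $d$ such that
$$\tfrac12(m^\star r+r^\star m)=4^{d-1}\prod_{k=1}^d(b_k-\xi^2). \tag{5.3}$$
For $L\in\mathbb R$, consider the two-port
$$(\partial_t+1)i_2=i_1,\qquad(\partial_t+1)^{d-1}v_1=r(\partial_t)i_2,\qquad v_2=-L\,\partial_ti_2. \tag{5.4}$$
The calculation below is an instance of Szegő's extremal problem (Grenander and Szegő, 1958).

**Lemma 14.** *The system (5.4) is controllable. It is passive if and only if*
$$L\le\prod_{k=1}^d\big(1+\sqrt{b_k}\big)^2.$$

**Proof.** Setting $\xi=-1$ in (5.3) shows that $r(-1)\ne0$. So $r$ and $(\xi+1)^{d-1}$ are coprime, and the system has the form (3.1) with
$$i_1=m(\partial_t)w,\qquad i_2=(\partial_t+1)^{d-1}w,\qquad v_1=r(\partial_t)w.$$

As $w$ ranges over $H^d(-\infty,0)$, the current $i_1$ ranges over $L^2(-\infty,0)$. Extend $i_1$ by zero for $t>0$, and extend $w$ by solving $m(\partial_t)w=i_1$. Put
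$$\hat i_1(\xi)=\int_{-\infty}^0i_1(t)e^{-\xi t}dt,\qquad F=2^{d-1}\prod_k\big(\sqrt{b_k}-\xi\big).$$
Both $F/m^\star$ and its inverse are bounded and analytic in the left half-plane. Hence $\hat u=(F/m^\star)\hat i_1$ defines a bijection $i_1\mapsto u$ of $L^2(-\infty,0)$. Parseval's identity and (5.3) give
$$\int_{-\infty}^0i_1v_1\,dt=\|u\|^2.$$

Let $\vartheta=\prod_k(1+\sqrt{b_k})$. Since $i_2(0)=\hat i_1(-1)$, we have $\hat u(-1)=\frac12\vartheta\,i_2(0)$. The Cauchy–Schwarz inequality gives $\|u\|^2\ge2\hat u(-1)^2$, with equality for $u=e^t$. Therefore
$$\int_{-\infty}^0\mathbf i^T\mathbf v\,dt=\|u\|^2-\tfrac12L\,i_2(0)^2\ \ge\ \tfrac12(\vartheta^2-L)\,i_2(0)^2,$$
and equality occurs with $i_2(0)\ne0$. Now apply Lemma 5. ∎

## 6 Proofs of the lower bound theorems

We use the following observation twice. Suppose that, at rational points, passivity is determined by the signs of finitely many non-zero polynomials. If every neighborhood of a point contains both passive and non-passive rational points, then one of these polynomials vanishes at that point.

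**Proof of Theorem 7.**

*Part 1.* The variable $h_0$ occurs only in the upper left entry of $Y(F)+H(\mathbf h)$. So $D=h_0D_1+D_0$, where $D_1$ is the determinant of the trailing $(d-1)\times(d-1)$ block.

Let $\mathcal O$ be the set of real $(F,h_1,\dots,h_{d-1})$ for which $F$ has $d$ roots in $\mathbb C_+$ and this block is positive definite. The set $\mathcal O$ is open. It is non-empty by (5.1), on taking a large multiple of $\mathbf h^\Omega$ with $|\Omega|\ge d$. Over $\mathcal O$, Lemma 5 and a Schur complement show that the system with coordinates $(F^\star F,\mathbf h)$ is passive exactly when
$$h_0\ge-D_0/D_1.$$

By note A6, $F\mapsto F^\star F$ is a local diffeomorphism here. Thus every neighborhood of a point with $h_0=-D_0/D_1$ contains open sets of passive and of non-passive systems.

Consider a test with no auxiliary variables. By the observation, the product of its non-zero polynomials vanishes at all these points. Since $\mathcal O$ is open, one of the polynomials, say $G$, satisfies
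$$G\big(F^\star F,\,-D_0/D_1,\,h_1,\dots,h_{d-1}\big)=0$$
as an identity of rational functions. The polynomial $D$ is irreducible and has degree one in $h_0$, so Gauss's lemma shows that it divides $G(F^\star F,\mathbf h)$. By Lemma 13, $R_d$ divides $G$.

*Part 2.* Eliminate the auxiliary variables by note A1. Part 1 then gives $\delta^{Ck}\ge d2^d$.

*Part 3.* We claim that $\mathcal B_{\mathbf a}$ is passive if and only if there is a real $F$ of degree at most $d$ with
$$F^\star F=\Pi\quad\text{and}\quad Y(F)+H(\mathbf h)\ge0. \tag{6.1}$$
Expressed through principal minors, this is a test of the stated size. Sufficiency follows from Lemma 5.

Suppose that $\mathcal B_{\mathbf a}$ is passive. Apply (3.2) to $\chi(t/T)\cos\omega t$, where $\chi\ne0$ is smooth and compactly supported in $(-\infty,0)$. Dividing by $T$ and letting $T\to\infty$ gives $\Pi(j\omega)\ge0$.

Now increase $a_0$ and $a_{2d}$ by $\epsilon>0$. This preserves (3.2) and $\mathbf h$, and gives $\Pi_\epsilon(j\omega)\ge\epsilon(1+\omega^{2d})$. Hence $\Pi_\epsilon=F_\epsilon^\star F_\epsilon$ for a real $F_\epsilon$ with $d$ roots in $\mathbb C_+$. By Lemma 5, $Y(F_\epsilon)+H(\mathbf h)\ge0$. The $F_\epsilon$ remain bounded as $\epsilon\to0$, by note A5, and any limit point satisfies (6.1). ∎

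**Proof of Theorem 9.** The coefficients of (5.4) can be computed from $(\mathbf b,L)$ in $d^{O(1)}$ operations, by solving the linear system (5.3). By Lemma 14, we obtain a tree of depth $T'=T+d^{O(1)}$ that decides
$$L\le\prod_k\big(1+\sqrt{b_k}\big)^2$$
for rational $L$ and rational $b_k>1$.

Represent each computed number by a numerator and a denominator, without cancellation. These are polynomials in $\mathbb Z[\mathbf b,L]$, and each is obtained by at most $4T'$ additions, subtractions and multiplications. Their signs determine the path through the tree. By the observation, the product of the non-zero ones vanishes on the threshold. So one of them, say $G$, satisfies
$$G\Big(\lambda_1^2,\dots,\lambda_d^2,\ \prod_k(1+\lambda_k)^2\Big)=0$$
identically in $\boldsymbol\lambda$. Changing the signs of the $\lambda_k$, we find that $g(\xi)=G(\lambda_1^2,\dots,\lambda_d^2,\xi)$ vanishes at all the numbers
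$$\prod_k(1+\sigma_k\lambda_k)^2,\qquad\sigma\in\{\pm1\}^d. \tag{6.2}$$

It remains to choose $\boldsymbol\lambda$. Multiply one coefficient of $g$ that is not identically zero by all the pairwise differences of the expressions (6.2). The result is a non-zero polynomial in $\boldsymbol\lambda$ of degree at most $W=2^{4T'+1}+2d\,4^d$. It is non-zero at some point of $\{0,\dots,W\}^d$. At this point $g\ne0$, and (6.2) gives $2^d$ distinct integer roots.

Each $\lambda_k$ can be built from $1$ in $O(\log W)$ operations. Hence $\tau(g)=O(d(T'+d))$. ∎

**Proof of Theorem 11.**

*Part 1.* Let $\tilde w(t,\kappa)$ be the Fourier transform of $w$ in $x$, and put $c=\kappa^2$. Define
$$\mathcal E(t)=\frac1{2\pi}\int_{\mathbb R}\big(E_c(\Re\tilde w)+E_c(\Im\tilde w)\big)\,d\kappa.$$
This is finite and non-negative, and it depends only on $w$ and $\partial_tw$ at time $t$. By (3.5) and Parseval's identity,
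$$\int_{t_0}^{t_1}\int_{\mathbb R}\mathbf i^T\mathbf v\,dx\,dt\ \ge\ \mathcal E(t_1)-\mathcal E(t_0)\ \ge\ -\mathcal E(t_0).$$
Both assertions follow.

*Part 2.* Suppose that $S$ and $J$ exist. We show that the dissipation must vanish at one spectral zero, and hence at all its algebraic conjugates, which is impossible. A related use of conjugation against sums of squares appears in Scheiderer (2016).

*Removing the hidden variables.* The column $A$ lies in the column span of $B$ over the field of rational functions. Otherwise some polynomial row $e$ would satisfy $eB=0$ and $eA\ne0$. Every compactly supported $w$ would then solve the same non-trivial differential equation.

There are therefore a polynomial $g\ne0$ and a polynomial vector $\mathbf l$ with $Ag+B\mathbf l=0$. After multiplying both by $g(\partial_t,-\partial_x)$, we may assume that $g$ is even in $\partial_x$. For every smooth $\psi$, the pair $(g\psi,\mathbf l\psi)$ belongs to $\mathcal D$. It satisfies (4.2), since these inequalities are pointwise and $\psi$ can be cut off outside a neighborhood of any point.

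Take $\psi=z(t)\cos\kappa x$ with $\kappa\ne0$, and put $c=\kappa^2$. Then $w=(g_\kappa(\partial_t)z)\cos\kappa x$, where $g_\kappa(\xi)=g(\xi,j\kappa)$ is a non-zero element of $\mathbb R[\kappa][\xi]$. Twice the mean of $S$ over a period in $x$ is a form $Q_\Psi(z)$ whose coefficients are polynomials in $\kappa$. The mean of $\partial_xJ$ is zero. Thus, for all smooth $z$,
$$Q_\Psi(z)\ge0,\qquad Q_\Delta(z):=s_c\big(g_\kappa(\partial_t)z\big)-\partial_tQ_\Psi(z)\ge0. \tag{6.3}$$
Here $\Delta\in\mathbb R[\kappa][\zeta,\eta]$ is symmetric. By note A2 and (3.5),
$$\Delta(-\xi,\xi)=g_\kappa^\star g_\kappa\,\Pi,\qquad\Pi(\xi)=(1+\kappa^4)(\xi^2+1)^2-4\xi^2. \tag{6.4}$$

*An upper bound on a multiplicity.* For real $\kappa\ne0$, put $\alpha=\sqrt{1+\kappa^4}$ and $\lambda=(1+j\kappa^2)/\alpha$. The roots of $\Pi$ are the four distinct non-real numbers $\pm\lambda,\pm\bar\lambda$.

We claim that $\Pi$ is irreducible over $\mathbb R(\kappa)$. A proper monic factor would specialize, for all but finitely many real $\kappa$, to one of $\xi^2\pm(2/\alpha)\xi+1$. Its middle coefficient would be a rational function with square $4/(1+\kappa^4)$. This is impossible, because $1+\kappa^4$ has simple roots.

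Let $\Pi^\mu$ be the highest power of $\Pi$ that divides $g_\kappa$ over $\mathbb R(\kappa)$. Since $\Pi$ is even, it has multiplicity $2\mu+1$ in (6.4). Write $\Delta=\sum_k\zeta^k\delta_k(\eta)$. If $\Pi^{\mu+1}$ divided every $\delta_k$, then by symmetry $\Pi(\zeta)^{\mu+1}\Pi(\eta)^{\mu+1}$ would divide $\Delta$. The multiplicity in (6.4) would then be at least $2\mu+2$.

Hence some $\delta_k$ equals $\Pi^\nu q$, with $\nu\le\mu$ and $q$ coprime to $\Pi$. Specializing a Bézout identity shows that coprimeness persists for all but finitely many $\kappa$. We may therefore fix a real $\kappa\ne0$ such that:

- $g_\kappa\ne0$, and $\lambda$ has multiplicity at least $\mu$ in $g_\kappa$;
- $\lambda$ has multiplicity at most $\mu$ in $\delta_k$.

*A lower bound on the same multiplicity.* Let $y$ solve
$$\alpha y''-2y'+\alpha y=0,\qquad y(0)=1,\qquad y'(0)=\alpha+c.$$
Then $y=\Re(\beta e^{\lambda t})$ for some $\beta\ne0$. Since $\Re\lambda>0$, equation (3.5) gives $\int_{-\infty}^0s_c(y)\,dt=0$.

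There is a non-zero polynomial $p$ of degree at least $\mu$ such that $g_\kappa(\partial_t)(p(t)e^{\lambda t})=\beta e^{\lambda t}$. Put $z=\Re(p(t)e^{\lambda t})$. Integrating (6.3), we obtain
$$Q_\Psi(z)(0)+\int_{-\infty}^0Q_\Delta(z)\,dt=0.$$
Both terms are non-negative, so $Q_\Delta(z)=0$ for $t<0$.

The coefficient matrix of $\Delta$ is non-negative definite by note A2. It therefore annihilates the vector of derivatives of $z$ at each $t<0$. In particular, $\delta_k(\partial_t)z=0$ there. Since $\lambda\ne\bar\lambda$, this implies $\delta_k(\partial_t)(p(t)e^{\lambda t})=0$. So $\lambda$ has multiplicity at least $\mu+1$ in $\delta_k$, a contradiction. ∎

## 7 Conclusions

The positive-real pair test dispenses with controllability and observability, but its small size depends on having one equation for each port. With one more equation, the boundary of passivity for a controllable two-port can have degree $d2^d$, and no test of polynomial degree in a bounded number of frequencies exists. Under the $\tau$-conjecture, there is no short exact arithmetic procedure either. For distributed systems, the same dependence on a particular spectral factor can exclude every local non-negative quadratic storage function.

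## Appendix A. Polynomials, forms and quantifiers

**A1.** We use two results of Basu et al. (1996). First, a formula with one block of $k\ge1$ quantifiers and polynomials of degree at most $\delta\ge2$ is equivalent to a quantifier-free formula of degree at most $\delta^{Ck}$. The constant $C$ is independent of the numbers of polynomials and of free variables. Second, for a fixed number of variables, the sign patterns realized by $s$ polynomials of degree at most $\delta$ can be listed using $(s\delta)^{O(1)}$ arithmetic operations and comparisons.

**A2.** The product rule gives $\partial_tQ_\Psi=Q_{(\zeta+\eta)\Psi}$. The form $Q_\Phi(g(\partial_t)z)$ corresponds to $g(\zeta)g(\eta)\Phi$. The derivatives of a smooth function at one instant can be prescribed freely. Hence $Q_\Phi(z)\ge0$ for all smooth $z$ if and only if the coefficient matrix of $\Phi$ is non-negative definite.

**A3.** The Hankel determinant $K_r=\det(x_{k+l})_{0\le k,l<r}$ is irreducible over $\mathbb C$ for $r\ge1$. Indeed, it has degree one in $x_0$, with coefficient $K'=\det(x_{k+l+2})_{0\le k,l<r-1}$. By induction, reducibility for $r\ge2$ would force $K'$ to divide $K_r$. But $K_r=\pm1$ and $K'=0$ when $x_{r-1}=1$ and all other variables vanish.

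**A4.** Among complex polynomials of degree exactly $d$, the reducible ones form a Zariski closed subset. After homogenization, they are given by the images of finitely many multiplication maps on products of projective spaces, and these images are closed.

**A5.** For $F=\rho\prod_k(\lambda_k-\xi)$, let $\mathcal M(F)=|\rho|\prod_k\max(1,|\lambda_k|)$. If $\deg F\le d$, then each coefficient of $F$ has modulus at most $2^d\mathcal M(F)$. Also, $\mathcal M(F)^2=\mathcal M(F^\star F)$. By Jensen's formula, this is at most the sum of the moduli of the coefficients of $F^\star F$. Thus $F$ is bounded whenever $F^\star F$ is.

**A6.** Let $F\in\mathbb R[\xi]$ have degree $d$ and be coprime to $F^\star$. Then $r\mapsto F^\star r+r^\star F$ is a bijection from the polynomials of degree at most $d$ to the even polynomials of degree at most $2d$. An element of the kernel is divisible by $F$, so it equals $uF$ for a constant $u$, and $2uF^\star F=0$ forces $u=0$. The two spaces have the same dimension.

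## References

Anai, H., Hara, S., Kanno, M., and Yokoyama, K. (2009). Parametric polynomial spectral factorization using the sum of roots and its application to a control design problem. *J. Symbolic Comput.*, 44, 703–725.

Basu, S., Pollack, R., and Roy, M.-F. (1996). On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM*, 43, 1002–1045.

Forney, G.D. (1975). Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control*, 13, 493–520.

Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications*. University of California Press.

Hughes, T.H. (2017). A theory of passive linear systems with no assumptions. *Automatica*, 86, 87–97.

Hughes, T.H. and Branford, E.H. (2021). Dissipativity, reciprocity and passive network synthesis: from Jan Willems' seminal Dissipative Dynamical Systems papers to the present day. arXiv:2102.08855.

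Moylan, P.J. (1975). On a frequency-domain condition in linear optimal control theory. *IEEE Trans. Automat. Control*, 20, 806.

Nie, J., Parrilo, P.A., and Sturmfels, B. (2008). Semidefinite representation of the $k$-ellipse. In *Algorithms in Algebraic Geometry*, 117–132. Springer.

Pillai, H.K. and Willems, J.C. (2002). Lossless and dissipative distributed systems. *SIAM J. Control Optim.*, 40, 1406–1430.

Scheiderer, C. (2016). Sums of squares of polynomials with rational coefficients. *J. Eur. Math. Soc.*, 18, 1495–1513.

Shub, M. and Smale, S. (1995). On the intractability of Hilbert's Nullstellensatz and an algebraic version of "NP ≠ P?". *Duke Math. J.*, 81, 47–54.

Trentelman, H.L. (1999). When does the algebraic Riccati equation have a negative semi-definite solution? In *Open Problems in Mathematical Systems and Control Theory*. Springer.

Trentelman, H.L. and Rapisarda, P. (2001). Pick matrix conditions for sign-definite solutions of the algebraic Riccati equation. *SIAM J. Control Optim.*, 40, 969–991.

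Willems, J.C. (1971). Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control*, 16, 621–634.

Willems, J.C. (1974). On the existence of a nonpositive solution to the Riccati equation. *IEEE Trans. Automat. Control*, 19, 592–593.

Willems, J.C. (2007). Dissipative dynamical systems. *European J. Control*, 13, 134–151.

Willems, J.C. and Trentelman, H.L. (1998). On quadratic differential forms. *SIAM J. Control Optim.*, 36, 1703–1749.
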